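\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}

\title{Multiclass MinMax Rank Aggregation\\ via One Triangle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a proof of a few lines that the linear program for multiclass minmax rank aggregation under the Kendall $\tau$ distance can be rounded, deterministically and in polynomial time, at no more than twice its cost. Li and Milenkovic stated this guarantee for a pivoting routine. We prove it for a simpler routine, and for every input ranking separately. The change of routine is necessary: we close with an instance on six elements on which their routine exceeds the bound for every choice of pivots.
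\end{abstract}

\section{Introduction}

Rank aggregation asks for one ranking that represents a collection of conflicting ones. In Kemeny's formulation~\cite{kemeny}, the aggregate minimizes the sum of its Kendall $\tau$ distances to the inputs. This problem admits constant approximations by randomized pivoting~\cite{acn} and deterministic pivoting~\cite{vzw}, and it has a polynomial time approximation scheme~\cite{kms}. Less is known when the sum is replaced by a maximum. Selecting an input ranking gives a $2$-approximation~\cite{bachmaier}, and the difficulty of improving on this factor in the worst case is discussed in~\cite{alvin}.

Li and Milenkovic~\cite{lm} introduced a common generalization of the two problems. The inputs are divided into classes $\Sigma^k=\{\sigma_1^k,\ldots,\sigma_{m_k}^k\}$ with weights $\lambda_k>0$, $k\in[C]$, and the task is
\begin{align*}
\textbf{MinMax:}\quad \min_{\pi}\max_{k}\frac{\lambda_k}{m_k}\sum_{i=1}^{m_k}d_\tau(\pi,\sigma_i^k).
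\end{align*}
Their main theorem~\cite[Theorem III.2]{lm} asserts that a pivoting routine, mmKT-Conv, rounds an optimal solution of the linear programming (LP) relaxation to a permutation of at most twice the LP cost. The argument, which is the only one we know of, charges costs to pivots, averages over the pivots and analyzes triples of elements case by case. The averaging supplies a good pivot for each class, whereas the conclusion needs one pivot that is good for all classes. The selection algorithms and the Spearman footrule rounding in~\cite{lm} do not depend on this theorem, and we do not revisit them.

Our main result, Theorem~\ref{thm:main}, proves the rounding guarantee with the same LP and the same constant $2$, for arbitrary classes and weights, by a deterministic polynomial time algorithm. It also covers partial rankings. The proof uses no pivots, no averaging and no case analysis. We depart from the statement in~\cite{lm} in one respect: \emph{our routine is not mmKT-Conv, because for mmKT-Conv the statement is false}. Section~\ref{sec:counter} shows this, and is not needed for the proof of Theorem~\ref{thm:main}.

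The ingredients of the proof are known. That the input closest to an optimal ranking is a $2$-approximation is the folklore argument behind ``pick-a-permutation'' methods; see~\cite{acn,bachmaier,farnoud} and~\cite[Theorem III.1]{lm}. Closest to our proof is the footrule rounding of~\cite[Theorem III.4]{lm}, which applies the triangle inequality to the permutation nearest to a fractional solution. For the Kendall $\tau$ distance, finding that permutation is itself as hard as Kemeny aggregation. Our observation is that the nearest \emph{input} serves equally well. The transpositions in our algorithm are the local Kemenization of Dwork et al.~\cite{dwork}, applied to the fractional solution.

\section{Mathematical Preliminaries}

Let $\bS_n$ be the set of permutations of $[n]=\{1,\ldots,n\}$. A permutation $\sigma$ ranks $x$ above $y$ if $\sigma(x)<\sigma(y)$; when we write it as a list, the highest element comes first. The Kendall $\tau$ distance $d_\tau(\pi,\sigma)$ counts the pairs of elements that $\pi$ and $\sigma$ order differently. Classes may contain repeated rankings.

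\begin{definition}
A \emph{fractional ranking} is an array $\bu=(u_{xy})_{x\neq y}$ with $u_{xy}\in[0,1]$ and $u_{xy}+u_{yx}=1$. The distance between two fractional rankings is the $\ell_1$ metric
\begin{align*}
D(\bu,\bz)=\sum_{x<y}|u_{xy}-z_{xy}|.
\end{align*}
\end{definition}

We identify $\sigma\in\bS_n$ with the array $\sigma_{xy}=\mathbf{1}\{\sigma(x)<\sigma(y)\}$. Then
\begin{align}\label{eq:D}
D(\bu,\sigma)=\sum_{(x,y):\,\sigma(x)<\sigma(y)}u_{yx},
\end{align}
and $D$ coincides with $d_\tau$ on permutations.

Put $w_{xy}^k=\frac{\lambda_k}{m_k}\sum_{i}\mathbf{1}\{\sigma_i^k(x)<\sigma_i^k(y)\}$. The LP of~\cite{lm} is the following program over fractional rankings $\bu$:
\begin{align}
\min_{\bu,q}\quad & q \nonumber\\
\text{s.t.}\quad & c_k(\bu)\triangleq\sum_{x\neq y}w_{xy}^ku_{yx}\leq q \quad\text{for all } k\in[C],\label{eq:LP}\\
& u_{xy}+u_{yz}+u_{zx}\geq 1\quad\text{for all distinct } x,y,z.\nonumber
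\end{align}
By~\eqref{eq:D},
\begin{align}\label{eq:cost}
c_k(\bu)=\frac{\lambda_k}{m_k}\sum_{i=1}^{m_k}D(\bu,\sigma_i^k).
\end{align}
We call $\max_kc_k(\bu)$ the \emph{cost} of $\bu$. For a permutation, this is the \textbf{MinMax} objective. Let $q^*$ be the optimal value of~\eqref{eq:LP} and $W$ the least cost of a permutation. Permutations are feasible, so $q^*\leq W$.

Given $\bu$, we write $x\to y$ if $u_{xy}>1/2$, or if $u_{xy}=1/2$ and $x>y$. This is the tournament denoted by $h$ in~\cite{lm}.

\section{Approximate \textbf{MinMax} Aggregation}

\subsection{Permutations}

The rounding starts at the input nearest to $\bu$ and moves toward $\bu$ by adjacent transpositions.

\begin{center}
\small
\begin{tabular}{p{0.92\columnwidth}}
\hline
\textbf{mmKT-Near $(\bu,\Sigma^1,\ldots,\Sigma^C)$}\\
1: Choose $\pi\in\cup_k\Sigma^k$ that minimizes $D(\pi,\bu)$.\\
2: While $\pi$ ranks some $y$ immediately above an $x$ with $x\to y$, transpose $x$ and $y$ in $\pi$.\\
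3: Return $\pi$.\\
\hline
\end{tabular}
\end{center}

\begin{theorem}\label{thm:main}
For any fractional ranking $\bu$, mmKT-Near makes at most $\binom n2$ transpositions and returns a permutation $\pi$ with
\begin{align*}
d_\tau(\pi,\sigma)\leq 2D(\bu,\sigma)\quad\text{for every input }\sigma.
\end{align*}
Hence $c_k(\pi)\leq 2c_k(\bu)$ for all $k$. In particular, if $\bu$ is optimal for~\eqref{eq:LP}, the cost of $\pi$ is at most $2q^*$.
\end{theorem}

\begin{proof}
A transposition changes the order of the pair $\{x,y\}$ only and makes it agree with $\to$, so no pair is transposed twice. It changes the contribution of this pair to $D(\pi,\bu)$ from $u_{xy}\geq 1/2$ to $1-u_{xy}\leq 1/2$. Thus the inequality $D(\pi,\bu)\leq D(\bu,\sigma)$, which holds for every input $\sigma$ after Step~1, still holds at the end. Therefore
\begin{align*}
d_\tau(\pi,\sigma)\leq D(\pi,\bu)+D(\bu,\sigma)\leq 2D(\bu,\sigma).
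\end{align*}
The remaining claims follow from~\eqref{eq:cost}.
\end{proof}

With Step~2 run as an insertion sort, the rounding takes $O(n^2\sum_km_k)$ arithmetic operations. The constant $2$ is best possible relative to $q^*$, as noted in~\cite{lm}: two singleton classes of weight $1$ whose rankings differ by an adjacent transposition have $q^*=1/2$ and $W=1$.

\begin{remark}
Step~1 alone gives the bound. Step~2 lets the aggregate leave the set of inputs and follow the LP solution. If $\to$ is transitive, for instance if $\bu$ is an integral solution of~\eqref{eq:LP}, the output is the order $\to$ itself, which is also the output of mmKT-Conv. In general, one may run both routines and return the cheaper output. This has cost at most $2q^*$ and is never worse than mmKT-Conv.
\end{remark}

\subsection{Partial rankings}

Now let the inputs contain ties. The aggregate remains a permutation, as it does for mmKT-Conv. The Kemeny distance $d_K(\pi,\sigma)$ charges $1$ for each pair ordered oppositely and $1/2$ for each of the $t(\sigma)$ pairs tied in $\sigma$. Accordingly, the LP adds $\lambda_kT_k/2$ to $c_k(\bu)$, where $T_k$ is the average of $t(\sigma)$ over $\Sigma^k$. (The factor $\lambda_k$, which the objective requires, is omitted in the corresponding display of~\cite{lm}.)

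Let $\sigma^+$ and $\sigma^-$ be the permutations that break the ties of $\sigma$ by increasing and by decreasing labels. They order each tied pair oppositely, so~\eqref{eq:D} gives
\begin{align*}
\frac{D(\bu,\sigma^+)+D(\bu,\sigma^-)}{2}=\frac{t(\sigma)}{2}+\sum_{\sigma(x)<\sigma(y)}u_{yx}.
\end{align*}
The right side is the LP charge for $\sigma$, and it equals $d_K(\pi,\sigma)$ when $\bu$ is a permutation $\pi$. Replacing each input $\sigma$ by the two inputs $\sigma^+,\sigma^-$ therefore changes neither the LP nor the cost of any permutation. Theorem~\ref{thm:main}, applied to the new instance, again gives cost at most $2q^*$.

\section{Counterexamples for Pivoting}\label{sec:counter}

We first recall mmKT-Conv. On a set $V$, it chooses a pivot $v$, recursively sorts $L=\{x\in V:x\to v\}$ and $R=\{x\in V:v\to x\}$, and returns them in the order $L,v,R$. The pivot minimizes $\max_kA_v^k/B_v^k$, where
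\begin{align*}
A_v^k=\sum w_{xy}^k,\qquad B_v^k=\sum\left(u_{xy}w_{yx}^k+u_{yx}w_{xy}^k\right),
\end{align*}
and both sums run over distinct $y\in L\cup\{v\}$ and $x\in R\cup\{v\}$.

\begin{theorem}\label{thm:six}
There is an instance with $n=6$ for which~\eqref{eq:LP} has a unique optimal solution and mmKT-Conv returns a permutation of cost greater than $2.1\,q^*$, however the pivots are chosen.
\end{theorem}

\begin{proof}
Split the elements into three blocks $X_i=\{a_i,b_i\}$, with indices modulo $3$. Call the $12$ pairs that meet two blocks \emph{cross pairs}. Define the fractional ranking $\bu$ by
\begin{align*}
u_{a_ib_i}=0.98,\qquad u_{b_iv}=u_{va_i}=0.51\quad\text{for } v\in X_{i+1}.
\end{align*}
A triple contains at most one block, so each cyclic sum in~\eqref{eq:LP} is at least $0.02+0.49+0.49=1$. Hence $\bu$ is feasible.

\emph{The instance.} For each $\sigma\in\bS_6$, take a class $\{\sigma\}$ of weight $1/D(\bu,\sigma)$. Then $\bu$ has cost $1$. Suppose that $\bz$ has cost at most $1$, that is, $D(\bz,\sigma)\leq D(\bu,\sigma)$ for all $\sigma$. Writing $\bar\sigma$ for the reversal of $\sigma$, we have
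\begin{align*}
D(\bz,\sigma)+D(\bz,\bar\sigma)=15=D(\bu,\sigma)+D(\bu,\bar\sigma),
\end{align*}
so $D(\bz,\sigma)=D(\bu,\sigma)$ for all $\sigma$. If $\sigma$ ranks $x$ immediately above $y$, transposing them changes the left side by $2z_{xy}-1$ and the right side by $2u_{xy}-1$. Thus $\bz=\bu$, so $\bu$ is the unique optimum and $q^*=1$.

\emph{The output.} By cyclic symmetry, we may assume that the first pivot is $a_1$ or $b_1$. For $a_1$, the set $L$ is the cycle $b_0\to a_2\to b_2\to b_0$, and $R$ is the arc $b_1\to a_0$. For $b_1$, the set $L$ is the arc $b_0\to a_1$, and $R$ is the cycle $a_0\to a_2\to b_2\to a_0$. Pivoting on a directed $3$-cycle returns one of its rotations. The output $\pi$ is therefore
\begin{align*}
(\langle b_0,a_2,b_2\rangle,a_1,b_1,a_0)\quad\text{or}\quad(b_0,a_1,b_1,\langle a_0,a_2,b_2\rangle),
\end{align*}
where $\langle\cdot\rangle$ denotes some rotation of the enclosed list. In all cases $b_0$ is above $a_0$, and whenever $a_i$ is above $b_i$, the two are adjacent.

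\emph{The cost.} Reverse $\pi$, and then transpose back those adjacent pairs $a_i,b_i$ for which $\pi$ has $a_i$ above $b_i$. The resulting permutation $\sigma$ ranks $a_i$ above $b_i$ for every $i$, so
\begin{align*}
D(\bu,\sigma)\leq 12\cdot0.51+3\cdot0.02=6.18.
\end{align*}
It disagrees with $\pi$ on all cross pairs and on $X_0$, so $d_\tau(\pi,\sigma)\geq13$. The class $\{\sigma\}$ thus makes the cost of $\pi$ at least $13/6.18>2.1$.
\end{proof}

One might read the theorem of~\cite{lm} as claiming only the weaker bound $2W$. Two copies of the example rule this out as well.

\begin{theorem}
There is an instance with $n=12$, and an optimal solution of~\eqref{eq:LP}, on which mmKT-Conv returns a permutation of cost greater than $2.05\,W$ when ties between pivots are broken by the smallest label.
\end{theorem}

\begin{proof}
Take two copies of the six elements, labeled in the same relative order, and let $\bu$ be as above. Write $\bz\oplus\bz'$ for the fractional ranking that equals $\bz$ on the first copy, equals $\bz'$ on the second, and places the first copy above the second. For each $\sigma\in\bS_6$, take a class $\{\sigma\oplus\sigma\}$ of weight $1/(2D(\bu,\sigma))$. The solution $\bu\oplus\bu$ is feasible and has cost $1$. It is optimal, because the distances from any fractional ranking to $\sigma\oplus\sigma$ and $\bar\sigma\oplus\bar\sigma$ add up to at least $30=2D(\bu,\sigma)+2D(\bu,\bar\sigma)$.

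Run mmKT-Conv on $\bu\oplus\bu$. A pivot never splits the other copy, and pairs that meet both copies contribute $0$ to $A_v^k$ and $B_v^k$. Thus the ratio of a pivot depends only on the current elements of its own copy. (It is $0/0$ only when the pivot is the sole such element, and then the convention used has no effect on the output.) Both copies are therefore sorted alike, and the output is $\pi\oplus\pi$ with $\pi$ as in Theorem~\ref{thm:six}. Its cost is at least $26/12.36>2.1$.

To bound $W$, let $\alpha=(a_0,b_0,a_1,b_1,a_2,b_2)$ and $\beta=(a_2,b_2,a_1,b_1,a_0,b_0)$, which disagree exactly on the cross pairs. If $\sigma$ ranks $b_i$ above $a_i$ for exactly $j$ indices $i$, then
\begin{align*}
d_\tau(\alpha\oplus\beta,\sigma\oplus\sigma)&=12+2j,\\
2D(\bu,\sigma)&\geq2(12\cdot0.49+0.98j)=0.98\,(12+2j).
\end{align*}
Hence $W\leq1/0.98$, and the claim follows from $2.1\cdot0.98>2.05$.
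\end{proof}

\end{document}
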